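\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bA}{{\bm A}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bff}{{\bm f}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\Large\bf The Dantzig Selector via $\ell_1-\alpha\ell_2$ Minimization:\\
Sharp Signal-Dependent RIP Bounds and Weights $\alpha>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Dantzig selector with objective $\ell_1-\alpha\ell_2$ for an arbitrary weight $\alpha>0$. First, we prove stable recovery under an explicit bound on the restricted isometry constant $\delta_{ts}$, which depends on the signal through the $\ell_1/\ell_2$ ratio $\kappa$ of its $s$ largest entries. The result improves the theorem of Ge and Li for every signal. For $\kappa$ of order $\sqrt s$ and a suitable $\alpha$, the bound exceeds the sharp $\ell_1$ bound $\sqrt{(t-1)/t}$ by a margin that does not vanish as $s\to\infty$. At $t=2$ it rises from $1/\sqrt2$ to $7/9$, while the bound of Ge and Li is below $0.506$. Next, we show that the bound is sharp up to $(2\alpha+5)/(ts-s)$ on an explicit range of weights and at the best weight. At the best weight, no objective depending only on the $\ell_1$ and $\ell_2$ norms does better by more than this amount. Last, we show that the guarantee for $\alpha=\kappa/2$ can be obtained without knowing $\kappa$.
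\end{abstract}

\section{Introduction}\label{s1}

\subsection{Signal Recovery}

Suppose that a signal $\bx\in\R^n$ is observed through
\begin{equation}\label{model}
{\bm b}=\bA\bx+{\bm e},
\end{equation}
where $\bA\in\R^{m\times n}$ is known, ${\bm e}$ is noise, and $\bx$ is close to a vector with at most $s$ nonzero entries. The Dantzig selector of Cand\`es and Tao \cite{CT07} estimates $\bx$ by a vector of least $\ell_1$ norm among those whose residual is nearly orthogonal to all columns of $\bA$. Its accuracy is usually described by the restricted isometry property (RIP), recalled in Definition \ref{def:rip}. Cai and Zhang \cite{CZ14} proved that, for $t\ge4/3$,
\begin{equation}\label{CZ}
\delta_{ts}<\sqrt{(t-1)/t}
\end{equation}
implies stable recovery, and that no larger constant works for all $s$. R.~Y.~Zhang \cite{Z26} obtained the same threshold for the Lasso with optimal error rates. Exact recovery by $\ell_1$ minimization depends only on the signs of the signal. So no assumption on the magnitudes of its nonzero entries can relax \eqref{CZ}.

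The objective $\|\bz\|_1-\alpha\|\bz\|_2$ is a widely used nonconvex alternative to the $\ell_1$ norm; see Yin et al.\ \cite{YLHX15} and Lou and Yan \cite{LY18}. Ge and Li \cite{GL22} combined it with the Dantzig constraint:
\begin{equation}\label{DS}
\min_{\bz\in\R^n}\ \|\bz\|_1-\alpha\|\bz\|_2\quad\text{subject to}\quad\|\bA^\top({\bm b}-\bA\bz)\|_\infty\le\eta .
\end{equation}
They call \eqref{DS} the $\ell_1-\alpha\ell_2$-DS. Their theorem under the classical RIP \cite[Theorem 2]{GL22} refines the analysis of Ge, Chen and Ng \cite{GCN21}. It gives stable recovery when $0<\alpha\le1$, $s\ge2$, $t=2$ or $t\ge3$, and
\begin{equation}\label{GL}
\delta_{ts}<\Bigg(1+\frac{(\sqrt s+\alpha)^2\big((1+\frac{\sqrt2}{2})^2(ts-s-\sqrt{ts-s})+1\big)}{s(t-1)^2(\sqrt s-1)^2}\Bigg)^{-1/2}.
\end{equation}
Related sufficient conditions were found for the objectives $\ell_p-\ell_q$ \cite{LDL23} and for weighted differences of squared norms \cite{YH26}.

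The best earlier condition we know for \eqref{DS} concerns exact recovery. Tran and Webster \cite[Theorem 3.1]{TW19} showed that the null space property for $\ell_1$ also suffices for a class of symmetric concave objectives. This class contains $\ell_1-\alpha\ell_2$ for $\alpha\le1$. For these weights, \eqref{CZ} therefore implies exact recovery of sparse signals from noiseless data. None of these results passes the bound \eqref{CZ}, and \eqref{GL} becomes stricter as $\alpha$ grows.

\subsection{Contributions}

We remove the restriction $\alpha\le1$ and take into account the ratio
\begin{equation}\label{kappa}
\kappa=\|\bx_{\max(s)}\|_1/\|\bx_{\max(s)}\|_2\in[1,\sqrt s],
\end{equation}
where $\bx_{\max(s)}$ is a best $s$-term approximation of $\bx$. Our results are the following.
\begin{enumerate}
\item[(i)] We prove a recovery theorem for \eqref{DS} for arbitrary $\alpha>0$ and $t>1$ (Theorem \ref{thm:main}). For $\alpha\le1$, its condition is never stronger than \eqref{CZ}, and it removes a factor $\sqrt s$ from the approximation term of \cite{GL22}. For $t>4/3$ and $\alpha\le(2-\sqrt{t/(t-1)})\kappa$, its condition is strictly weaker than \eqref{CZ}. For example, $\alpha=\kappa/2$ gives the sufficient condition
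\begin{equation}\label{half}
\sqrt{\frac{1+\delta_{ts}}{1-\delta_{ts}}}<\sqrt{\frac{2(t-1)}{1+\sigma}}+\sqrt{\frac{2(t-1)}{1+\sigma}+\sigma},\qquad \sigma=\sqrt{1-\kappa^2/s}.
\end{equation}
This is \eqref{CZ} in the limit $\sigma\to1$, and it is $\delta_{ts}<(8t-9)/(8t-7)$ at $\sigma=0$.

\item[(ii)] We show that the bound of Theorem \ref{thm:main} is sharp up to $(2\alpha+5)/(ts-s)$, both for $\alpha\le(2-\sqrt{t/(t-1)})\kappa$ and for the best weight (Theorem \ref{thm:sharp}). The counterexample for the best weight applies to every objective that is a function of $\|\bz\|_1$ and $\|\bz\|_2$.

\item[(iii)] We show that, for sparse signals, minimizing $\|\bz\|_1^2/\|\bz\|_2$ under the Dantzig constraint achieves \eqref{half} with no knowledge of $\kappa$ (Corollary \ref{cor:free}).
\end{enumerate}

\subsection{Organization and Notations}

Section \ref{s2} defines the RIP bound and collects preliminary facts. Section \ref{s3} proves stable recovery, and Section \ref{s4} proves sharpness. Section \ref{s5} treats the case of unknown $\kappa$, and Section \ref{s6} concludes.

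We write $P(\bz)=\|\bz\|_1-\alpha\|\bz\|_2$. The vector $\bz_S$ agrees with $\bz$ on $S$ and vanishes elsewhere, and $|\bz|$ is the vector of moduli. We obtain $\bz_{\max(s)}$ by keeping $s$ entries of largest modulus, and $\bz_{-\max(s)}$ is the remainder. Throughout, $1\le s<k\le n$ are integers and
\[
t=k/s,\qquad r=k-s,\qquad \beta_t=2-\sqrt{t/(t-1)}.
\]
Thus $0<\beta_t<1$ for $t>4/3$, and $\beta_t>1/2$ for $t\ge2$. For $0\le\mu\le1$, put
\[
\|\bh\|_{s,\mu}=\big(\|\bh_{\max(s)}\|_2^2+\mu\|\bh_{-\max(s)}\|_2^2\big)^{1/2}.
\]

\section{Preliminaries}\label{s2}

We begin with the definition from \cite{CT05}.

\begin{definition}\label{def:rip}
The restricted isometry constant $\delta_k$ of $\bA$ is the least $\delta\ge0$ for which every $k$-sparse $\bz$ satisfies
$(1-\delta)\|\bz\|_2^2\le\|\bA\bz\|_2^2\le(1+\delta)\|\bz\|_2^2$.
\end{definition}

The error of \eqref{DS} will be shown to lie near a cone of the form $\|\bh_{-\max(s)}\|_1\le\sqrt{s\Phi}\,\|\bh\|_{s,\mu}$. The next definition lists the pairs $(\mu,\Phi)$ that we use.

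\begin{definition}\label{def:adm}
Given $\alpha>0$ and $\kappa\in[1,\sqrt s]$, let
\[
a=\alpha/\sqrt s,\qquad c=\kappa/\sqrt s,\qquad\sigma=\sqrt{1-c^2}.
\]
If $c<1$, let $I=[ac,c^2)$ and $\nu=\nu(\mu)=(c^2-\mu)/(1-\mu)$. If $c=1$, let $I=[a,1]$ and $\nu=1$. A pair $(\mu,\Phi)$ is \emph{admissible} for $(\alpha,\kappa)$ in each of the following cases:
\begin{enumerate}
\item[(A1)] $\alpha<\kappa$, $\mu\in I$ and $\Phi=\Phi(\mu):=\dfrac{a^2}{\mu}+\dfrac{(c-a)^2}{\nu}$;
\item[(A2)] $\alpha\ge\kappa$, $\mu=a^2/(1+a^2)$ and $\Phi=1+a^2$;
\item[(A3)] $\alpha\le1$, $\mu=0$ and $\Phi=1$.
\end{enumerate}
\end{definition}

To a pair with $0\le\mu\le1$ and $\Phi>0$ we attach the RIP bound
\begin{equation}\label{D}
D(\mu,\Phi)=\frac{K^2-1}{K^2+1},\qquad K=\sqrt{\frac{t-1}{\Phi}}+\sqrt{\frac{t-1}{\Phi}+1-\mu}.
\end{equation}
It is decreasing in both arguments, and $D(0,1)=\sqrt{(t-1)/t}$. For $\alpha<\kappa$, define
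\begin{equation}\label{dstar}
\delta^*(\alpha,\kappa)=\max_{\mu\in I}D(\mu,\Phi(\mu)).
\end{equation}
The maximum exists. Indeed, $I$ is compact if $c=1$. If $c<1$, then $K\to\sigma$ as $\mu\to c^2$, whereas $K>\sigma$ on $I$. Note that $\delta^*$ depends only on $t$, $a$ and $c$.

The number $K$ is the positive root of $y^2-2y\sqrt{(t-1)/\Phi}-(1-\mu)$, and the other root is nonpositive. Let $0\le\delta<1$ and $\gamma=(1-\delta)/(1+\delta)$. Substituting $y=\gamma^{-1/2}$ gives
\begin{equation}\label{sign}
\operatorname{sign}\big(\delta-D(\mu,\Phi)\big)=\operatorname{sign}\big((1-\gamma+\gamma\mu)^2\Phi-4(t-1)\gamma\big).
\end{equation}
We also record, for $\alpha<\kappa$, the value
\begin{equation}\label{left}
\Phi(ac)=1-a(c-a)<1 .
\end{equation}

\begin{lemma}\label{lem:prop}
{\rm(a)} Let $t>4/3$. If $\mu>0$ and $\Phi\le1-(1-\beta_t)\mu$, then $D(\mu,\Phi)>\sqrt{(t-1)/t}$. In particular, $\delta^*(\alpha,\kappa)>\sqrt{(t-1)/t}$ for $0<\alpha\le\beta_t\kappa$.

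{\rm(b)} If $\alpha<\kappa<\kappa'\le\sqrt s$ and $\delta^*(\alpha,\kappa)\ge1/2$, then $\delta^*(\alpha,\kappa')\ge\delta^*(\alpha,\kappa)$.
\end{lemma}

\begin{proof}
(a) Take $\delta=\sqrt{(t-1)/t}$ in \eqref{sign}. Then $(1-\gamma)^2=4(t-1)\gamma$ and $2\gamma/(1-\gamma)=1-\beta_t$. With $y=(1-\beta_t)\mu>0$, we get
\[
\frac{(1-\gamma+\gamma\mu)^2\Phi}{4(t-1)\gamma}\le(1+y/2)^2(1-y)<1.
\]
For the second claim take $\mu=ac$. By \eqref{left}, $\Phi(\mu)=1-(1-\alpha/\kappa)\mu$.

(b) Take $\delta=\delta^*(\alpha,\kappa)$, so that $\gamma\le1/3$, and let $\mu_0$ attain \eqref{dstar}. Increase $c$ from $\kappa/\sqrt s$ to $\kappa'/\sqrt s$, and put $\mu=\max\{\mu_0,ac\}$, which stays in $I$. By \eqref{sign}, it suffices to show that $(1-\gamma+\gamma\mu)^2\Phi$ does not increase along this path. While $ac\le\mu_0$, this follows from
\[
\frac{\partial}{\partial c}\,\frac{(c-a)^2}{c^2-\mu_0}=\frac{2(c-a)(ac-\mu_0)}{(c^2-\mu_0)^2}\le0 .
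\]
Afterwards $\mu=ac$ and $\Phi=1-\mu+a^2<1$. The derivative of $(1-\gamma+\gamma\mu)^2\Phi$ in $\mu$ then has the sign of $2\gamma\Phi-(1-\gamma+\gamma\mu)$, which is less than $3\gamma-1\le0$.
\end{proof}

The next lemma is the sparse representation of a polytope of Cai and Zhang \cite{CZ14}, with an additional variance bound. The construction is the pivotal rounding of Deville and Till\'e \cite{DT98} and Srinivasan \cite{S01}.

\begin{lemma}\label{lem:round}
Let $\chi\ge0$, let $p$ be a positive integer, and let $\bg\in[0,\chi]^n$ satisfy $\|\bg\|_1\le p\chi$. There is a random $p$-sparse vector $\bu$, supported in the support of $\bg$, such that $\E\bu=\bg$, $\|\bu\|_2^2\le\chi\|\bg\|_1$ and
\begin{equation}\label{var}
\E\|\bA(\bu-\bg)\|_2^2\le(1+\delta_2)\big(\E\|\bu\|_2^2-\|\bg\|_2^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The case $\chi=0$ is trivial. Otherwise start from $\bg$. While two coordinates lie in $(0,\chi)$, transfer mass between them until one of them reaches $0$ or $\chi$. Choose between the two directions of transfer with the probabilities that make the mean increment zero. After at most $n$ steps we obtain $\bu\in[0,\chi]^n$ with $\|\bu\|_1=\|\bg\|_1$ and with at most one coordinate in $(0,\chi)$. Hence $\bu$ has $\lceil\|\bg\|_1/\chi\rceil\le p$ nonzero entries, and $\|\bu\|_2^2\le\chi\|\bg\|_1$. The increments ${\bm d}_j$ are $2$-sparse martingale differences. Therefore $\E\bu=\bg$ and
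\[
\E\|\bA(\bu-\bg)\|_2^2=\sum_j\E\|\bA{\bm d}_j\|_2^2\le(1+\delta_2)\sum_j\E\|{\bm d}_j\|_2^2=(1+\delta_2)\E\|\bu-\bg\|_2^2.\qedhere
\]
\end{proof}

Finally, since $\|\bh_{-\max(s)}\|_\infty\le\|\bh_{\max(s)}\|_2/\sqrt s$, every $\bh$ satisfies
\begin{equation}\label{tail}
\|\bh_{-\max(s)}\|_2^2\le\|\bh_{\max(s)}\|_2\,\|\bh_{-\max(s)}\|_1/\sqrt s .
\end{equation}

\section{Stable Recovery Under the Classical RIP Frame}\label{s3}

In this section we compare $\|\bh_{-\max(s)}\|_1$ with $\|\bh\|_{s,\mu}$ in both directions. The objective gives one inequality and the RIP gives the other.

\subsection{Auxiliary Lemmas for Stable Recovery}

The first lemma is a cone inequality. The one used in \cite{GL22} bounds $\|\hat\bx\|_2-\|\bx\|_2$ by $\|\hat\bx-\bx\|_2$, which discards the benefit of the $\ell_2$ term. We keep that benefit by reducing the problem to three dimensions.

\begin{lemma}\label{lem:cone}
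Suppose that $\|\bx_{\max(s)}\|_1=\kappa\|\bx_{\max(s)}\|_2$ and that $(\mu,\Phi)$ is admissible for $(\alpha,\kappa)$. If $P(\hat\bx)\le P(\bx)$, then $\bh=\hat\bx-\bx$ satisfies
\[
\|\bh_{-\max(s)}\|_1\le\sqrt{s\Phi}\,\|\bh\|_{s,\mu}+\Delta,
\]
where
\begin{equation}\label{Delta}
\Delta=4\|\bx_{-\max(s)}\|_1+\max\{\alpha-1,0\}\,\|\bx_{-\max(s)}\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $S$ with $|S|=s$ and $\bx_S=\bx_{\max(s)}$. Put $\bz=\bx_S+\bh=\hat\bx-\bx_{S^c}$ and $y=\|\bh_{S^c}\|_2$.

\textbf{Cases (A1) and (A2).} We have $P(\bz)\le P(\hat\bx)+\|\bx_{S^c}\|_1+\alpha\|\bx_{S^c}\|_2$ and $P(\bx)\le P(\bx_S)+\|\bx_{S^c}\|_1$. Since $\|\bx_{S^c}\|_2\le\|\bx_{S^c}\|_1$, it follows that $P(\bz)-P(\bx_S)\le\Delta$.

For $\bg$ supported in $S$, define
\[
\pi(\bg)=\Big(\|\bg\|_1/\sqrt s,\ \sqrt{\|\bg\|_2^2-\|\bg\|_1^2/s}\Big)\in\R^2 .
\]
These are the lengths of the components of $|\bg|$ parallel and orthogonal to the indicator vector of $S$. Thus $\pi$ preserves Euclidean norms and does not increase Euclidean distances. We have $\pi(\bx_S)=\|\bx_S\|_2(c,\sigma)$. Write $\pi(\bz_S)-\pi(\bx_S)=(-p,w)$. Then
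\begin{equation}\label{plane}
p\le c\|\bx_S\|_2,\qquad p^2+w^2\le\|\bh_S\|_2^2,\qquad
\|\bz\|_2=\big\|\,\|\bx_S\|_2(c,\sigma,0)+(-p,w,y)\big\|_2 .
\end{equation}
The inequality $P(\bz)-P(\bx_S)\le\Delta$ reads
\[
\|\bh_{S^c}\|_1\le\sqrt s\,G+\Delta,\qquad G:=p+a(\|\bz\|_2-\|\bx_S\|_2).
\]
Moreover $\|\bh_{-\max(s)}\|_1\le\|\bh_{S^c}\|_1$, and
\[
p^2+w^2+\mu y^2\le\mu\|\bh\|_2^2+(1-\mu)\|\bh_S\|_2^2\le\|\bh\|_{s,\mu}^2 .
\]
So it suffices to prove
\begin{equation}\label{G}
G\le\sqrt{\Phi\,(p^2+w^2+\mu y^2)} .
\end{equation}

If $p\le0$, then \eqref{plane} gives $G\le a\sqrt{p^2+w^2+y^2}$. This implies \eqref{G}, because $\Phi\ge a^2/\mu$ and $\mu\le1$.

If $p>0$, put $X=p/c\le\|\bx_S\|_2$, $v=\sigma X+w$ and $Z=\sqrt{v^2+y^2}$. The vector in \eqref{plane} equals $(\|\bx_S\|_2-X)(c,\sigma,0)+(0,v,y)$. Hence $\|\bz\|_2\le\|\bx_S\|_2-X+Z$, and
\begin{equation}\label{G2}
G\le(c-a)X+aZ .
\end{equation}
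In case (A1), minimizing over $v$ in the bracket below gives
\[
p^2+w^2+\mu y^2=\mu Z^2+\big[X^2-2\sigma Xv+(1-\mu)v^2\big]\ge\mu Z^2+\nu X^2 .
\]
Then \eqref{G} follows from \eqref{G2} and the Cauchy--Schwarz inequality. In case (A2), we have $a\ge c$ and $a|v|\le(a-c)X+(p+a|w|)$. The triangle inequality in $\R^2$ and \eqref{G2} give
\[
G\le\sqrt{(p+a|w|)^2+a^2y^2}\le\sqrt{(1+a^2)(p^2+w^2)+a^2y^2},
\]
which is \eqref{G}.

\textbf{Case (A3).} For $\alpha\le1$, the function $P$ has slope in $[0,1]$ as a function of the modulus of each coordinate. So $P(\bz)-P(\bx_S)\le2\|\bx_{S^c}\|_1=\Delta/2$, and
\[
P(\bx_S)\le P(|\bz_S|+|\bh_S|)\le\|\bz_S\|_1+\|\bh_S\|_1-\alpha\sqrt{\|\bz_S\|_2^2+\|\bh_S\|_2^2}.
\]
Subtracting this from $P(\bz)=\|\bz_S\|_1+\|\bh_{S^c}\|_1-\alpha\sqrt{\|\bz_S\|_2^2+y^2}$, we obtain
\begin{align*}
\Delta/2&\ge\|\bh_{S^c}\|_1-\|\bh_S\|_1-\alpha\max\{y-\|\bh_S\|_2,0\}\\
&=\min\big\{\|\bh_{S^c}\|_1-\|\bh_S\|_1,\ P(\bh_{S^c})-P(\bh_S)\big\}.
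\end{align*}
Both $P$ and $\|\cdot\|_1$ are symmetric and monotone in the moduli. So the inequality persists when $\bh_S$ and $\bh_{S^c}$ are replaced by $\bh_{\max(s)}$ and $\bh_{-\max(s)}$. Let $M=\|\bh_{-\max(s)}\|_1-\sqrt s\|\bh_{\max(s)}\|_2$, which we may assume to be positive. By \eqref{tail} and the inequality of arithmetic and geometric means,
\[
\|\bh_{-\max(s)}\|_2-\|\bh_{\max(s)}\|_2\le M/(2\sqrt s).
\]
Therefore $\Delta/2\ge M-M/2$, that is, $M\le\Delta$.
\end{proof}

The second lemma is the reverse inequality. Its case $\mu=0$, and the idea of comparing two averaged sparse test vectors, come from Cai and Zhang \cite{CZ14}; see also \cite{Z26}. To reach $\mu>0$, we give the two test vectors different weights on the tail and control the resulting imbalance by \eqref{var}.

\begin{lemma}\label{lem:rip}
Let $\delta_k\le\delta<1$ and $0\le\mu\le1$. Then every $\bh\in\R^n$ satisfies
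\[
\|\bh\|_{s,\mu}\le\frac{2\delta+\mu(1-\delta)}{2\sqrt{1-\delta^2}}\cdot\frac{\|\bh_{-\max(s)}\|_1}{\sqrt r}+\frac{2\sqrt k}{1-\delta^2}\,\|\bA^\top\bA\bh\|_\infty .
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\delta>0$. After changing the signs of columns of $\bA$, we may assume $\bh\ge0$. Put $L=\|\bh_{-\max(s)}\|_1$ and $\chi=L/r$. Let $W$ be the set of indices at which $\bh_{-\max(s)}$ exceeds $\chi$, so that $|W|<r$. Define
\[
\bff=\bh_{\max(s)}+\bh_W,\qquad\bg=\bh-\bff,\qquad N=\big(\|\bff\|_2^2+\mu\|\bg\|_2^2\big)^{1/2}\ge\|\bh\|_{s,\mu}.
\]
Lemma \ref{lem:round} applies to $\bg$ with $p=r-|W|$. Let $\bu$ be the resulting vector, and put $B=\E\|\bu\|_2^2\le L^2/r$. Set
\[
\gamma=\frac{1-\delta}{1+\delta},\qquad\xi=\frac{1-\gamma+\gamma\mu}{2},\qquad\zeta=\frac{1-\gamma-\gamma\mu}{2},\qquad{\bm w}=(1+\gamma)\bff+\gamma\mu\bg .
\]
The vectors $\bff+\xi\bu$ and $\gamma\bff-\zeta\bu$ are $k$-sparse. Their means have difference $(1-\gamma)\bh$ and sum ${\bm w}$. Splitting each second moment into mean and variance gives
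\begin{align*}
(1-\gamma)\langle\bA{\bm w},\bA\bh\rangle
={}&\E\|\bA(\bff+\xi\bu)\|_2^2-\E\|\bA(\gamma\bff-\zeta\bu)\|_2^2\\
&-(\xi^2-\zeta^2)\,\E\|\bA(\bu-\bg)\|_2^2 .
\end{align*}
Here $\xi^2-\zeta^2=(1-\gamma)\gamma\mu\ge0$, and $\bff$ and $\bu$ have disjoint supports. By the RIP, \eqref{var} and $\delta_2\le\delta_k$, the right side is at least
\begin{align*}
&(1+\delta)\Big[\gamma\big(\|\bff\|_2^2+\xi^2B\big)-\big(\gamma^2\|\bff\|_2^2+\zeta^2B\big)-(\xi^2-\zeta^2)\big(B-\|\bg\|_2^2\big)\Big]\\
&\qquad=(1+\delta)(1-\gamma)\big(\gamma N^2-\xi^2B\big).
\end{align*}
Let $Y=\xi L/\sqrt{\gamma r}$, which is the first term of the claimed bound. We have shown that
\[
(1-\delta)(N^2-Y^2)\le\|{\bm w}\|_1\|\bA^\top\bA\bh\|_\infty .
\]
Now $\|\bff\|_1\le\sqrt kN$ and $\gamma\mu\|\bg\|_1\le2\xi L=2\sqrt{\gamma r}\,Y\le(1+\gamma)\sqrt k\,Y$. Hence
\[
\|{\bm w}\|_1\le(1+\gamma)\sqrt k\,(N+Y)=\frac{2\sqrt k}{1+\delta}(N+Y).
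\]
If $N+Y=0$ there is nothing to prove. Otherwise, division by $N+Y$ completes the proof.
\end{proof}

\subsection{Main Result on Stable Recovery}

We can now state the recovery guarantee for \eqref{DS}.

\begin{theorem}\label{thm:main}
Let \eqref{model} hold with $\|\bA^\top{\bm e}\|_\infty\le\eta$, and let $\alpha>0$. Let $\kappa$ be given by \eqref{kappa}, or be arbitrary in $[1,\sqrt s]$ if $\bx={\bm 0}$. Suppose that
\begin{equation}\label{cond}
\delta_{ts}<D(\mu,\Phi)
\end{equation}
for some pair $(\mu,\Phi)$ that is admissible for $(\alpha,\kappa)$. Then \eqref{DS} has a minimizer. Every feasible $\hat\bx$ with $P(\hat\bx)\le P(\bx)$, and in particular every minimizer, satisfies
\begin{equation}\label{err}
\|\hat\bx-\bx\|_2\le\frac{\sqrt{1+\sqrt\Phi}}{1-\rho}\bigg(\frac{4\sqrt{ts}}{1-\delta_{ts}^2}\,\eta+\frac{\Delta}{\sqrt{s\Phi}}\bigg),
\end{equation}
where $\Delta$ is given by \eqref{Delta} and
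\[
\rho=\frac{\big(2\delta_{ts}+\mu(1-\delta_{ts})\big)\sqrt\Phi}{2\sqrt{(t-1)(1-\delta_{ts}^2)}}<1 .
\]
\end{theorem}

\begin{remark}
For $\delta_{ts}<1$, the three cases of Definition \ref{def:adm} give the sufficient conditions
\begin{align*}
\delta_{ts}&<\delta^*(\alpha,\kappa)&&\text{if }\alpha<\kappa,\\
\frac{1+\delta_{ts}}{1-\delta_{ts}}&<\frac{(\sqrt t+\sqrt{t-1})^2}{1+\alpha^2/s}&&\text{if }\alpha\ge\kappa,\\
\delta_{ts}&<\sqrt{(t-1)/t}&&\text{if }\alpha\le1 .
\end{align*}
The first is the main one. By Lemma \ref{lem:prop}, it is strictly weaker than \eqref{CZ} when $t>4/3$ and $\alpha\le\beta_t\kappa$, and it then stays sufficient if $\kappa$ is only a lower bound for the ratio \eqref{kappa}. For fixed $t$, $\alpha/\sqrt s$ and $\kappa/\sqrt s$, the margin over \eqref{CZ} does not depend on $s$. The second condition limits the loss caused by too large a weight. The third is a stable version of the exact recovery result implied by \cite{CZ14,TW19}.
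\end{remark}

\begin{remark}\label{rem:GL}
For $t\ge2$ we have $ts-s-\sqrt{ts-s}\ge(ts-s)(1-1/\sqrt s)$. So the bound \eqref{GL} of Ge and Li is less than
\[
\Big(1+\frac{(1+\sqrt2/2)^2}{t-1}\Big)^{-1/2}<\sqrt{\frac{t-1}{t}} .
\]
Thus \eqref{cond} is weaker than \eqref{GL} for every signal and all parameters allowed in \cite[Theorem 2]{GL22}. If $ts$ is not an integer there, replace $t$ by $\lceil ts\rceil/s$ here. Their error bound also contains the term $\frac{\sqrt2}{2}\|\bx_{-\max(s)}\|_1$. For $\alpha\le1$, the approximation term in \eqref{err} is of order $\|\bx_{-\max(s)}\|_1/\sqrt s$.
\end{remark}

\begin{remark}\label{rem:half}
Two choices in (A1) give closed forms. By \eqref{left}, one may always take $\mu=\alpha\kappa/s$ and $\Phi=1-\alpha(\kappa-\alpha)/s$. If $\alpha=\kappa/2$, one may take $\mu=1-\sigma=c^2/(1+\sigma)\in I$. Then $\nu=\mu$ and $\Phi=(1+\sigma)/2=1-\mu/2$, and \eqref{cond} becomes \eqref{half}. By Lemma \ref{lem:prop}(a), condition \eqref{half} is strictly weaker than \eqref{CZ} for all $t\ge2$ and all $\kappa$.
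\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With $\gamma=(1-\delta_{ts})/(1+\delta_{ts})$, we have $\rho^2=(1-\gamma+\gamma\mu)^2\Phi/(4(t-1)\gamma)$. So $\rho<1$ by \eqref{sign} and \eqref{cond}.

Let $\hat\bx$ be feasible with $P(\hat\bx)\le P(\bx)$, and put $\bh=\hat\bx-\bx$. Since $\bx$ is also feasible, $\|\bA^\top\bA\bh\|_\infty\le2\eta$. Let
\[
R=\|\bh\|_{s,\mu}+\Delta/\sqrt{s\Phi}.
\]
Lemma \ref{lem:cone} gives $\|\bh_{-\max(s)}\|_1\le\sqrt{s\Phi}\,R$. Inserting this in Lemma \ref{lem:rip}, we get
\[
R\le\rho R+\frac{4\sqrt{ts}}{1-\delta_{ts}^2}\,\eta+\frac{\Delta}{\sqrt{s\Phi}} .
\]
By \eqref{tail} and $\|\bh_{\max(s)}\|_2\le R$, we also have $\|\bh\|_2^2\le(1+\sqrt\Phi)R^2$. These two inequalities prove \eqref{err}.

The set of feasible $\hat\bx$ with $P(\hat\bx)\le P(\bx)$ is closed, contains $\bx$, and is bounded by \eqref{err}. Hence a minimizer exists.
\end{proof}

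\section{Sharpness of the RIP Bound}\label{s4}

In this section $t>4/3$. We construct vectors for which Lemmas \ref{lem:cone} and \ref{lem:rip} are both nearly equalities.

\subsection{Auxiliary Lemmas for Sharpness}

We first determine the best weight for a given $\kappa$.

\begin{lemma}\label{lem:best}
Let $1\le\kappa\le\sqrt s$ and $\widetilde\Phi(\mu)=c^2/(\mu+\nu(\mu))$. Let $\mu_*$ maximize $D(\mu,\widetilde\Phi(\mu))$ on $[0,c^2]$, and put
\[
\alpha^*=\frac{\kappa\mu_*}{\mu_*+\nu(\mu_*)} .
\]
Then $\alpha^*$ lies in $(0,\kappa)$ and maximizes $\delta^*(\cdot,\kappa)$ there, and $\delta^*(\alpha^*,\kappa)>\sqrt{(t-1)/t}$. For $\alpha=\alpha^*$, the maximum in \eqref{dstar} is attained at $\mu_*$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\Phi(\mu)\ge\widetilde\Phi(\mu)$, with equality when $a/\mu=(c-a)/\nu$. Hence $\delta^*(\alpha,\kappa)\le D(\mu_*,\widetilde\Phi(\mu_*))$ for every $\alpha\in(0,\kappa)$. By Lemma \ref{lem:prop}(a), the right side exceeds $D(0,1)$, so $\widetilde\Phi(\mu_*)<1$.

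Now $\widetilde\Phi(0)=1$, and $\widetilde\Phi(c^2)=1$ if $c<1$. Thus $\mu_*>0$ and $\nu(\mu_*)>0$, which gives $0<\alpha^*<\kappa$. For $\alpha=\alpha^*$ we have $ac=\mu_*\widetilde\Phi(\mu_*)<\mu_*$, so $\mu_*\in I$. We also have $\Phi(\mu_*)=\widetilde\Phi(\mu_*)$, and the claims follow.
\end{proof}

The first order condition for \eqref{dstar} supplies the parameters of the counterexample.

\begin{lemma}\label{lem:ext}
Let $0<\alpha\le\beta_t\kappa$ or $\alpha=\alpha^*$. Put $\delta^*=\delta^*(\alpha,\kappa)$ and $\gamma=(1-\delta^*)/(1+\delta^*)$. Then $\gamma<1/3$, and there are $X,Z>0$, $v\ge0$ and $\lambda\ge2r$ such that
\begin{gather}
Z^2=v^2+\lambda,\qquad\alpha Z+(\kappa-\alpha)X=\lambda,\qquad\gamma(X^2+Z^2-2\sigma Xv)=\lambda-r,\label{ext1}\\
0\le v-\sigma X\le\frac{\alpha}{2\gamma},\qquad1\le q\le\frac1{2\gamma},\quad\text{where }q=\frac{cX}{\sqrt s}.\label{ext2}
\end{gather}
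If $\alpha=\alpha^*$, one can take $X=Z$.
\end{lemma}

\begin{proof}
Let $\mu$ attain \eqref{dstar}, with $\mu=\mu_*$ if $\alpha=\alpha^*$. Write $\Phi=\Phi(\mu)$ and $\omega=1-\gamma+\gamma\mu\le1$. Lemmas \ref{lem:prop}(a) and \ref{lem:best} give $\delta^*>D(0,1)>1/2$. Hence $\gamma<1/3$ and $\Phi<1$.

By \eqref{sign}, the function $F(y)=(1-\gamma+\gamma y)^2\Phi(y)$ attains its minimum over $I$ at $\mu$, and
\begin{equation}\label{crit}
s\omega^2\Phi=4r\gamma .
\end{equation}
Differentiation gives
\[
\Phi'(y)=-\frac{a^2}{y^2}+\frac{\sigma^2(c-a)^2}{(c^2-y)^2},
\]
where the last term is absent if $c=1$. In particular $\Phi'(ac)=-1$. Together with \eqref{left} and $\gamma<1/3$, this gives $F'(ac)<0$, so $\mu>ac$. Put $\theta=2\gamma/\omega\ge2\gamma$. The first order condition for $F$ says that
\begin{equation}\label{foc}
\text{either}\quad-\Phi'(\mu)=\theta\Phi,\qquad\text{or}\quad\mu=c=1\ \text{ and }\ -\Phi'(\mu)\ge\theta\Phi .
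\end{equation}

Define
\[
Z=\frac{\alpha}{\mu\theta},\qquad X=\frac{\kappa-\alpha}{\nu\theta},\qquad\lambda=\frac{s\Phi}{\theta}.
\]
The definition of $\Phi$ and \eqref{crit} give
\[
\alpha Z+(\kappa-\alpha)X=\lambda=\frac{2r}{\omega}\ge2r,\qquad\mu Z^2+\nu X^2=\frac{s\Phi}{\theta^2}=\frac r\gamma .
\]
Multiplying \eqref{foc} by $s/\theta^2$ shows, in both alternatives, that $v=\sqrt{Z^2-\lambda}$ is real and that $(1-\mu)v=\sigma X$. Consequently $X^2-2\sigma Xv+(1-\mu)v^2=\nu X^2$, and
\begin{equation}\label{energy}
X^2+Z^2-2\sigma Xv=\mu Z^2+\nu X^2+(1-\mu)\lambda=\frac r\gamma+(1-\mu)\lambda .
\end{equation}
Since $\gamma(1-\mu)\lambda=(1-\omega)\lambda=\lambda-2r$, this completes \eqref{ext1}.

Next, $v-\sigma X=\mu v$ lies between $0$ and $\mu Z=\alpha/\theta\le\alpha/(2\gamma)$. Subtracting $\lambda$ from \eqref{energy} gives
\[
sq^2\le c^2X^2+(v-\sigma X)^2=\frac r\gamma-\mu\lambda\le\frac{s\Phi}{\theta^2},
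\]
so $q\le1/(2\gamma)$.

It remains to show $q\ge1$. If $\alpha\le\beta_t\kappa$, then $\nu\le c^2$ gives
\[
q\theta=\frac{c(c-a)}{\nu}\ge1-\frac\alpha\kappa\ge\sqrt{\frac t{t-1}}-1>\frac1{\delta^*}-1=\frac{2\gamma}{1-\gamma}\ge\theta .
\]
If $\alpha=\alpha^*$, then $\alpha/\mu=(\kappa-\alpha)/\nu$, so $X=Z$. In this case
\[
sq=\kappa X=\lambda=X^2-v^2\le c^2X^2=sq^2,
\]
and again $q\ge1$.
\end{proof}

\subsection{Main Result on Sharpness}

\begin{theorem}\label{thm:sharp}
Let $t>4/3$ and $1\le\kappa\le\sqrt s$, and let $0<\alpha\le\beta_t\kappa$ or $\alpha=\alpha^*$. Suppose that
\[
\bar\delta:=\delta^*(\alpha,\kappa)+\frac{2\alpha+5}{ts-s}<1 .
\]
Then there exist an integer $n$, a matrix $\bA\in\R^{(n-1)\times n}$ with $\delta_{ts}\le\bar\delta$, a nonzero $s$-sparse $\bx$ with $\|\bx\|_1\ge\kappa\|\bx\|_2$, and a vector $\bz\ne\bx$, such that
\[
\bA\bz=\bA\bx\qquad\text{and}\qquad P(\bz)=P(\bx).
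\]
If $\alpha=\alpha^*$, then in addition $\|\bz\|_1=\|\bx\|_1$ and $\|\bz\|_2=\|\bx\|_2$.
\end{theorem}

\begin{remark}
Let $\alpha$ be as in the theorem. Consider the largest $\delta\le1$ for which $\delta_{ts}<\delta$ guarantees that \eqref{DS}, with $\eta=0$, uniquely recovers every $s$-sparse $\bx$ with $\|\bx\|_1\ge\kappa\|\bx\|_2$. By Theorem \ref{thm:main}, Lemma \ref{lem:prop}(b) and Theorem \ref{thm:sharp}, this number lies in $[\delta^*,\bar\delta]$. The length of this interval is at most $7/((t-1)\sqrt s)$. So $\delta^*$ is sharp in the sense in which \eqref{CZ} is sharp for $\ell_1$ minimization.
\end{remark}

\begin{remark}\label{rem:all}
No function of $\|\cdot\|_1$ and $\|\cdot\|_2$ distinguishes the vectors $\bx$ and $\bz$ obtained for $\alpha=\alpha^*$. Hence, on this class of signals, $\ell_1-\alpha^*\ell_2$ asymptotically has the largest RIP bound among all such objectives. These include the elastic net, the ratio $\ell_1/\ell_2$ and weighted differences of squared norms.

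For example, let $\kappa=\sqrt s$ and $t\ge2$. Then $\widetilde\Phi(\mu)=1/(1+\mu)$, and the number $K$ in \eqref{D} equals $\sqrt{(t-1)(1+\mu)}+\sqrt{t+(t-2)\mu}$, which increases with $\mu$. Thus
\[
\alpha^*=\frac{\sqrt s}{2},\qquad\delta^*(\alpha^*,\sqrt s)=\frac{8t-9}{8t-7}.
\]
At $t=2$ the sharp bound is $7/9$.
\end{remark}

\begin{remark}
A constant margin over \eqref{CZ} is impossible with $\alpha\le1$, even for signals whose $s$ nonzero entries have equal moduli. Indeed, fix $t$ and let $\kappa=\sqrt s$. Then $\Phi(\mu)\ge(1-1/\sqrt s)^2$. So for large $s$, Theorem \ref{thm:sharp} gives a failure with $\delta_{ts}\le\sqrt{(t-1)/t}+O(s^{-1/2})$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\gamma,X,Z,v,\lambda,q$ from Lemma \ref{lem:ext}, and put $d=(\alpha+1)/\gamma+5/4$. Since $\gamma<1/3$ and $(2\alpha+5)/r<1-\delta^*\le2\gamma$, we have
\begin{equation}\label{d}
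\gamma(d+2)<\alpha+5/2<\gamma r .
\end{equation}
In particular $d+2<r\le\lambda-r$.

We first construct the two vectors. Let $n=s+\lfloor\lambda\rfloor+1$ and
\[
\bx=(x_1,\underbrace{q,\dots,q}_{s-1},0,\dots,0),\qquad x_1=\sqrt{\sigma^2X^2+q^2}.
\]
Then $\|\bx\|_2=X$, $\|\bx\|_1\ge sq=\kappa X$ and $\sigma X\le x_1\le\sigma X+q$. For $L\in[\lambda-d,\lambda]$, let
\[
\bz(L)=(z_1,\underbrace{0,\dots,0}_{s-1},\underbrace{1,\dots,1}_{\lfloor L\rfloor},L-\lfloor L\rfloor,0,\dots,0),
\]
where $z_1\ge0$ is chosen so that $\|\bz(L)\|_2=Z$. The squares of the other entries have sum between $L-1/4$ and $L$. By \eqref{ext1}, $z_1$ therefore exists and satisfies
\[
v\le z_1\le v+\sqrt{\lambda-L+1/4}.
\]
The vector $\bz(L)$ is continuous in $L$. Using $\alpha(Z-X)=\lambda-sq$, we find
\[
P(\bz(L))-P(\bx)=z_1-x_1+q-(\lambda-L).
\]
At $L=\lambda$ this is at least $v-\sigma X\ge0$. At $L=\lambda-d$, by \eqref{ext2}, it is at most
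\[
\frac{\alpha+1}{2\gamma}+\sqrt{d+\frac14}-d\le\frac{\alpha+1}{2\gamma}+\frac58-\frac d2=0 .
\]
So we can fix $L\in[\lambda-d,\lambda]$ such that $\bz=\bz(L)$ satisfies $P(\bz)=P(\bx)$. If $\alpha=\alpha^*$, then $X=Z$, so the $\ell_2$ norms agree, and hence so do the $\ell_1$ norms.

Next, put $\bh=\bz-\bx$. By \eqref{ext1},
\[
\|\bh\|_2^2=X^2+Z^2-2x_1z_1\le X^2+Z^2-2\sigma Xv=(\lambda-r)/\gamma .
\]
Since $q\ge1$, at least $s-1+\lfloor L\rfloor$ entries of $\bh$ have modulus at least $1$. Hence
\[
\|\bh_{-\max(k)}\|_2^2\ge\lambda-r-(d+2)>0 .
\]
In particular $\bz\ne\bx$. By \eqref{d} and $\lambda-r\ge r$,
\[
\gamma':=\frac{\|\bh_{-\max(k)}\|_2^2}{\|\bh\|_2^2}\ge\gamma-\frac{\gamma(d+2)}{\lambda-r}\ge\gamma-\frac{\alpha+5/2}{r}.
\]

Last, we use a matrix with a one-dimensional kernel, as did Davies and Gribonval \cite{DG09} and Cai and Zhang \cite{CZ14}. Let the rows of ${\bm Q}$ be an orthonormal basis of $\bh^\perp$, and put $\bA=\sqrt{2/(1+\gamma')}\,{\bm Q}$. Then $\bA\bz=\bA\bx$. Every $k$-sparse $\by$ satisfies $|\langle\by,\bh\rangle|\le\|\by\|_2\|\bh_{\max(k)}\|_2$, so
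\[
\gamma'\|\by\|_2^2\le\|{\bm Q}\by\|_2^2=\|\by\|_2^2-\frac{\langle\by,\bh\rangle^2}{\|\bh\|_2^2}\le\|\by\|_2^2 .
\]
Thus $\delta_k\le(1-\gamma')/(1+\gamma')$. The function $y\mapsto(1-y)/(1+y)$ is decreasing and $2$-Lipschitz on $[0,\infty)$, and it maps $\gamma$ to $\delta^*$. Therefore $\delta_k\le\delta^*+(2\alpha+5)/r=\bar\delta$.
\end{proof}

\section{Recovery Without Tuning the Weight}\label{s5}

The weight $\alpha=\kappa/2$ depends on the unknown signal. For sparse signals this dependence can be avoided by solving
\begin{equation}\label{free}
\min_{\bz\in\R^n}\ \frac{\|\bz\|_1^2}{\|\bz\|_2}\quad\text{subject to}\quad\|\bA^\top({\bm b}-\bA\bz)\|_\infty\le\eta,
\end{equation}
where the objective is $0$ at $\bz={\bm 0}$. This objective is continuous and is at least $\|\bz\|_1$, so minimizers exist. Fractional objectives have been studied before, also under the RIP; see Zhao, Hu and Wang \cite{ZHW26}. Our contribution here is the following guarantee.

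\begin{corollary}\label{cor:free}
Let \eqref{model} hold with $\|\bA^\top{\bm e}\|_\infty\le\eta$, where $\bx\ne{\bm 0}$ is $s$-sparse and $\kappa=\|\bx\|_1/\|\bx\|_2$. If $\delta_{ts}<1$ satisfies \eqref{half}, then every minimizer $\hat\bx$ of \eqref{free} obeys
\[
\|\hat\bx-\bx\|_2\le\frac{4\sqrt{2ts}}{(1-\rho)(1-\delta_{ts}^2)}\,\eta,
\]
where $\rho<1$ is as in Theorem \ref{thm:main} with $\mu=1-\sigma$ and $\Phi=(1+\sigma)/2$.
\end{corollary}

\begin{proof}
Take $\alpha=\kappa/2$. For $\bz\ne{\bm 0}$,
\[
\frac{\|\bz\|_1^2}{\|\bz\|_2}-4\alpha P(\bz)=\frac{(\|\bz\|_1-\kappa\|\bz\|_2)^2}{\|\bz\|_2}.
\]
So the objective of \eqref{free} is at least $4\alpha P$ everywhere, with equality at $\bx$. It follows that $P(\hat\bx)\le P(\bx)$. Now apply Theorem \ref{thm:main} and Remark \ref{rem:half}, with $\Delta=0$ and $\Phi\le1$.
\end{proof}

Table \ref{tab} evaluates \eqref{half}. By Remark \ref{rem:all}, its last column is asymptotically sharp for \eqref{free} as well.

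\begin{table}[ht]
\centering
\caption{Bounds on $\delta_{ts}$ that guarantee recovery. The first column is from Remark \ref{rem:GL}. The other decimal entries are rounded down.}\label{tab}
\medskip
\begin{tabular}{c|c|c|ccccc}\hline
 & Ge--Li & $\ell_1$ & \multicolumn{5}{c}{Condition \eqref{half} with $\kappa^2/s$ equal to}\\
 & \eqref{GL} & \eqref{CZ} & $0.36$ & $0.64$ & $0.84$ & $0.96$ & $1$\\\hline
$t=2$ & $<0.506$ & $0.707$ & $0.711$ & $0.719$ & $0.732$ & $0.751$ & $7/9$\\
$t=3$ & $<0.638$ & $0.816$ & $0.824$ & $0.835$ & $0.848$ & $0.864$ & $15/17$\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{s6}

We proved a recovery guarantee for the $\ell_1-\alpha\ell_2$-DS with an arbitrary weight $\alpha>0$ (Theorem \ref{thm:main}). It improves the theorem of Ge and Li for all signals. For signals whose $\ell_1/\ell_2$ ratio is of order $\sqrt s$, a weight of the same order passes the sharp $\ell_1$ bound by a constant. The new bound is asymptotically sharp for $\alpha\le\beta_t\kappa$ and for the best weight, where it is optimal among all objectives built from the two norms (Theorem \ref{thm:sharp}). For sparse signals, the guarantee at $\alpha=\kappa/2$ is available without knowing $\kappa$ (Corollary \ref{cor:free}).

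We do not claim sharpness for the remaining weights. As in \cite{GL22}, the guarantees concern global minimization of a nonconvex problem, although Theorem \ref{thm:main} needs only a feasible point whose objective value is at most that of the signal. We leave open whether such a point can be found in polynomial time under \eqref{cond}.

\end{document}
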